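\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{define}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\PS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Subspace Expanders and Indefinite Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rank expander is an operator $\A(X)=\sum_{i=1}^dG_iXG_i^T$ that multiplies the rank of every low rank positive semidefinite (PSD) matrix by almost $d$. Khajehnejad, Oymak and Hassibi showed that this property alone allows fast recovery of low rank PSD matrices. We ask whether it also suffices for indefinite matrices, as graph expansion does for signed sparse vectors. The answer is no unless $\mathrm{NP}=\mathrm{RP}$, however good the expansion. Recovery is hard already for matrices of rank two, with an optimal $O(n)$ measurements. It is also hard for constant $d$ and rank $n^{1-\gamma}$, while it takes polynomial time when $d$ and the rank are both bounded. We then identify a stronger form of expansion, equivalent to the usual one for graphs, under which nuclear norm minimization stably recovers all low rank Hermitian matrices. Gaussian $G_i$'s have this property with $O(nr)$ measurements, which turns the known weak recovery guarantee for them into a strong one.
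\end{abstract}

\section{Introduction}
Rank minimization (RM) asks for a low rank matrix $X$ given linear measurements $\A(X)$. It can be solved efficiently for dense Gaussian measurements, by nuclear norm minimization (NNM) \cite{recht}, and for certain algebraic designs \cite{FS}. Khajehnejad, Oymak and Hassibi \cite{KOH} proposed a third family, the rank expanders. These have the form $\A(X)=\sum_{i=1}^dG_iXG_i^T$, where $\dim\sum_iG_iV>(1-\eps)d\dim V$ for every nonzero subspace $V$ of dimension at most $r_0$. They proved that for any such operator with small $\eps$, linear algebra recovers every PSD matrix of rank up to a constant fraction of $r_0$. The same objects are known as lossless dimension expanders, and later work has concentrated on constructing them \cite{FG,GRX}.

The model for this theory is compressed sensing with expander graphs, where positivity is only a convenience. On every lossless expander graph, all sufficiently sparse vectors, of any signs, are recovered by the iterative method of Sipser and Spielman \cite{SS,XH} and by $\ell_1$ minimization \cite{BGIKS}. For indefinite matrices, rank expansion still makes the low rank solution unique. However, the recovery guarantee of \cite{KOH} in this case is for a fixed matrix and Gaussian $G_i$'s, and it relies on the absence of any cancellation in $\A(X)$. Does rank expansion by itself allow efficient recovery of all low rank matrices? In other words, is there a Sipser--Spielman theorem for rank?

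Known hardness results do not decide this. RM and rank metric decoding are NP-hard \cite{BFS,GZ,GJV}. The closest result, due to Guruswami, Ren and Tang \cite{GRT}, is that over finite fields it is NP-hard to distinguish a matrix space containing a rank one matrix from one whose minimum rank exceeds any given constant. These reductions place no expansion requirement on the operator, and sparse recovery is also NP-hard without one. With an expander, the rank of $\A(X)$ is nearly $d\rank(X)$, and its column space is almost all of $\sum_iG_iV$, where $V$ is the column space of $X$. A reduction has to write this matrix down without knowing $V$.

In this paper we answer the question in the negative, and make three contributions. First, we encode a Boolean formula in a rank expander with arbitrarily small $\eps$ and arbitrarily large constant $r_0/r$, where $r$ bounds the rank of $X$ (Theorem \ref{thm:main}). Second, we deduce that recovery is NP-hard, under randomized reductions, when $dr$ and $n/r$ are polynomially large (Theorem \ref{thm:hard}). This includes rank two, the least rank of an indefinite matrix, and it includes constant $d$. It cannot include both at once (Theorem \ref{thm:easy}). The case $r=\Omega(n)$ is left open. Third, we show that a robust form of expansion restores the analogy with graphs, and that the Gaussian operators of \cite{KOH} possess it (Theorems \ref{thm:gauss} and \ref{thm:nnm}). Li et al.\ \cite{LQWWZ} showed that the algebraic and metric versions of expansion differ for matrices. Our results show that, for lossless expansion, the difference decides whether recovery is tractable.

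\section{Basic Definitions and Lemmas}
Matrices are real, and $\PS^n$ is the space of Hermitian (that is, symmetric) $n\times n$ matrices. We write $\sigma_1(X)\geq\sigma_2(X)\geq\dots$ for the singular values, and $\|X\|_\star$, $\|X\|$, $\|X\|_F$ for the nuclear, spectral and Frobenius norms. Put $\|X\|_{(r)}=\sum_{j\leq r}\sigma_j(X)$ and $[a]=\{1,\dots,a\}$. For an operator $P$ on $\R^h\otimes\R^D$, the partial trace $\tr_2P$ is the $h\times h$ matrix formed by the traces of its $D\times D$ blocks.

Given $G_1,\dots,G_d\in\R^{m\times n}$, a matrix $U\in\R^{n\times s}$ and a subspace $V\subseteq\R^n$, let
\begin{equation}\label{eq:op}
\A(X)=\sum_{i=1}^dG_iXG_i^T,\qquad \B(U)=[G_1U~\cdots~G_dU],\qquad \Gamma(V)=\sum_{i=1}^dG_iV.
\end{equation}
If $X$ is PSD with column space $V$, then $\A(X)$ has column space $\Gamma(V)$. The \emph{loss} of $(G_i)$ on $V$ is $d\dim V-\dim\Gamma(V)$. It equals the dimension of the space of \emph{relations}, meaning tuples $(v_i)\in V^d$ with $\sum_iG_iv_i=0$.

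We need three general lemmas. The first is standard, and the second makes dimension counting effective.

\begin{lem}\label{lem:gauss}
{\bf (Gaussian estimates, \cite{DS})} Let $B\in\R^{a\times a'}$, $a\geq a'$, have i.i.d.\ standard normal entries, and let $f$ be $1$-Lipschitz in the Frobenius norm. For $t\geq0$, each of the following events has probability at most $e^{-t^2/2}$:
\[
\|B\|>\sqrt a+\sqrt{a'}+t,\qquad \sigma_{a'}(B)<\sqrt a-\sqrt{a'}-t,\qquad f(B)>\E f(B)+t.
\]
\end{lem}

\begin{lem}\label{lem:generic}
{\bf (Generic choices)} Let $\Lambda(y)$ be a matrix with $\beta$ columns whose entries are polynomials of degree at most two in $y\in\mathbb{C}^\alpha$. Let $g$ be uniform in $[M]^\beta$. The probability that $\Lambda(y)g=0$ for some $y$ with $\rank\Lambda(y)>\alpha$ is at most $3^{\alpha+\beta}/M$.
\end{lem}
\begin{proof}
We use three facts from \cite{Heintz}. The degrees of the irreducible components of a subset of $\mathbb{C}^\nu$ defined by equations of degree at most three sum to at most $3^\nu$. Taking the closure of a linear projection does not increase degree. A proper subvariety of degree $e$ lies in a hypersurface of degree at most $e$.

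Consider a component of $\{(y,g):\Lambda(y)g=0\}$ that meets the open set $\rank\Lambda(y)>\alpha$. On this set the fibers over $y$ have dimension less than $\beta-\alpha$, so the component has dimension less than $\beta$. Projecting all such components, we find that the vectors $g$ in question are zeros of one nonzero polynomial of degree at most $3^{\alpha+\beta}$. The Schwartz--Zippel lemma finishes the proof.
\end{proof}

For $\theta>0$, call a subspace $V\subseteq\R^h\otimes\R^D$ \emph{$\theta$-spread} if $\dim(V\cap(S\otimes\R^D))\leq\theta\dim S$ for every subspace $S\subseteq\R^h$. The next lemma is a form of operator scaling \cite{Gurvits}. Its proof adapts the argument for finiteness of Brascamp--Lieb constants \cite{BCCT}.

\begin{lem}\label{lem:scale}
{\bf (Scaling)} If $V$ is $\theta$-spread, there is an invertible $g\in\R^{h\times h}$ such that the orthogonal projection $P$ onto $(g\otimes I)V$ satisfies $\tr_2P\preceq2\theta I$.
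\end{lem}
\begin{proof}
Let the $s\geq1$ columns of $B$ be a basis of $V$. For $0\prec H\preceq I$ define
\[
f(H)=\log\det\big(B^T(H\otimes I)B\big)-2\theta\log\det H.
\]
Call an $s$-element subset of $[h]\times[D]$ admissible if, for every $j$, at most $\theta j$ of its elements have first index at most $j$. For an orthogonal matrix $O$, choose a basis among the rows of $(O^T\otimes I)B$ greedily, in decreasing order of the first index. The number of chosen rows with first index at most $j$ is $\dim(V\cap(S_j\otimes\R^D))$, where $S_j$ is spanned by the first $j$ columns of $O$. Hence some admissible minor is nonzero. By compactness, the sum of the squared admissible minors is at least some $c_0>0$ for all $O$.

Write $H=O\,\mathrm{diag}(e^{-a_j})O^T$ with $a_1\geq\dots\geq a_h\geq0$. Summation by parts shows that the sum of $a_j$ over the elements $(j,\cdot)$ of an admissible set is at most $\theta\sum_ja_j$. The Cauchy--Binet formula now gives $f(H)\geq\log c_0-\theta\log\det H$. Therefore $f$ attains its minimum at some $H\succ0$. Let $g=H^{1/2}$. For a unit vector $w$ and small $t\geq0$, the matrix $g(I-tww^T)g$ is feasible. The derivative of $f$ along this path at $t=0$ is $2\theta-w^T(\tr_2P)w$, and it must be nonnegative.
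\end{proof}

\section{Rank Expanders and Hard Operators}
For operators of the form (\ref{eq:op}), the definition in \cite{KOH} reads as follows.

\begin{define}
The operator $\A$ is an $(\eps,d,r_0,n)$-rank expander if $m<n$ and $\dim\Gamma(V)>(1-\eps)d\dim V$ whenever $1\leq\dim V\leq r_0$.
\end{define}

\begin{lem}\label{lem:unique}
If $\A$ is an $(\eps,d,r_0,n)$-rank expander with $\eps\leq1/2$, then $\A(X)\neq0$ for every nonzero $X\in\R^{n\times n}$ of rank at most $r_0$.
\end{lem}
\begin{proof}
Write $X=U_1U_2^T$ with $s=\rank X$ columns in each factor. Then $\A(X)=\B(U_1)\B(U_2)^T$, which has rank greater than $(1-2\eps)ds$ by Sylvester's inequality.
\end{proof}

Thus matrices of rank at most $r_0/2$ are determined by their measurements. We now construct expanders for which finding them amounts to solving a given formula.

\subsection{Proposed Measurement Operator}\label{sec:construct}
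Let $\varphi$ be a 3-CNF formula with at most $N$ variables and at most $N$ clauses. Its satisfying assignments are the common zeros of the polynomials $x_j^2-x_j$ and of one polynomial of degree at most three for each clause. Call these the constraints. Let $\PP_L$ be the space of polynomials of degree at most $L$. Let $\UU$ be the space of linear functionals on $\PP_L$ that vanish on $fg$ whenever $f$ is a constraint and $\deg f+\deg g\leq L$. For $p\in\PP_1$ and $u\in\UU$, define $p\cdot u\in\PP_{L-1}^*$ by $(p\cdot u)(g)=u(pg)$.

Pseudo-moment spaces of this kind were used to produce rank gaps in \cite{GRT}. The following is the version of that idea which we need.

\begin{lem}\label{lem:moment}
Suppose $\varphi$ has exactly one satisfying assignment. If $u\in\UU$ is nonzero and $u(1)=0$, then the map $p\mapsto p\cdot u$ on $\PP_1$ has rank greater than $L-3$.
\end{lem}
\begin{proof}
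Otherwise there is a set $I$ of at most $L-3$ variables, and linear forms $\ell_j$ in these variables, such that $x_j\cdot u=\ell_j\cdot u$ for all $j$ and $\ell_j=x_j$ for $j\in I$. Replacing the factors of a monomial one at a time gives $u(f)=u(f\circ\ell)$ for $f\in\PP_L$. Let $\chi_a$ be the multilinear indicator of $a\in\{0,1\}^I$. Reduction modulo the $x_j^2-x_j$ does not raise degrees, so
\[
u(f)=\sum_{a\in\{0,1\}^I}u(\chi_a)f(\ell(a))\qquad(f\in\PP_L).
\]
Applying this to $\chi_af$, with $f$ a constraint, gives $u(\chi_a)f(\ell(a))=0$. So $\ell(a)$ is the satisfying assignment whenever $u(\chi_a)\neq0$. Hence $u$ is a multiple of evaluation at that assignment, and $u(1)=0$ forces $u=0$.
\end{proof}

The second ingredient allows $d$ to be constant. It combines the representation theoretic expanders of \cite{LZ,Harrow} with DeVore's almost orthogonal vectors \cite{DeVore}.

\begin{lem}\label{lem:mix}
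Let $0<\delta<1$ and $\eta=\delta^2/64$. There is $b_0=b_0(\delta)$ with the following property. Given $b\geq b_0$, and $D$ equal to $1$ or a prime, one can compute in time polynomial in $bD$ an integer $b'\leq\delta b$ and integer matrices $T_1,\dots,T_b$ of size $b'D\times D$ such that, for every $h$ and every $\eta D$-spread $V\subseteq\R^h\otimes\R^D$, the loss of $(I_h\otimes T_i)$ on $V$ is at most $\delta b\dim V$.
\end{lem}
\begin{proof}
We first find integer $D\times D$ matrices $O_1,\dots,O_b$ which, after a common change of basis, are orthogonal and satisfy
\begin{equation}\label{eq:mix}
\Big\|\frac1b\sum_iO_iWO_i^T\Big\|_F\leq\frac\delta8\|W\|_F\qquad\text{whenever }\tr W=0.
\end{equation}
For $D=1$ take $O_i=1$. For prime $D$, the group $SL_2(\mathbb{F}_D)$ acts $2$-transitively on the $D+1$ points of the projective line. Its action on vectors of sum zero is therefore absolutely irreducible, and it is integral in the basis $e_j-e_0$. By Schur's lemma, conjugation fixes no nonzero traceless matrix. By Selberg's theorem \cite{Lub}, the Cayley graphs of these groups with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ have a uniform spectral gap. So for some $l=l(\delta)$, averaging over the $5^l$ words of length $l$ in these generators and the identity contracts traceless matrices by a factor $\delta/16$. Let the $O_i$ run cyclically through these words. Then (\ref{eq:mix}) holds once $5^l/b\leq\delta/16$.

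Choose a prime $q$ with $\delta b/4\leq q^2\leq\delta b$, and put $b'=q^2$. For large $b$ we have $b\leq q^3$. Let $w_1,\dots,w_b\in\{0,1\}^{q^2}$ be the indicators of the graphs of distinct polynomials of degree at most two over $\mathbb{F}_q$. Then $w_i^Tw_i=q$, and $0\leq w_i^Tw_j\leq2$ for $i\neq j$. Set $T_i=O_i\otimes w_i$.

The assertion does not depend on the bases of $\R^h$ and $\R^D$. We may thus assume that the $O_i$ are orthogonal and, by Lemma \ref{lem:scale}, that the projection $P$ onto $V$ has $\rho:=\tr_2P\preceq2\eta DI$. Let $s=\dim V\geq1$ and $P_i=(I\otimes O_i)P(I\otimes O_i)^T$. The matrix $P$ is the orthogonal sum of $\rho\otimes I/D$ and a matrix with traceless blocks. Since $\tr\rho=s$, (\ref{eq:mix}) gives
\[
\Big\|\sum_iP_i\Big\|_F^2\leq b^2\Big(\frac{\|\rho\|_F^2}{D}+\frac{\delta^2s}{64}\Big)\leq\frac{3\delta^2}{64}b^2s.
\]
The PSD matrix $Q=q^{-1}\sum_iP_i\otimes w_iw_i^T$ has column space $\sum_i(I\otimes T_i)V$ and trace $bs$. As $\tr(P_iP_j)\geq0$,
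\[
\|Q\|_F^2\leq bs+\frac4{q^2}\Big\|\sum_iP_i\Big\|_F^2\leq(1+\delta)bs.
\]
Hence $\rank Q\geq(\tr Q)^2/\|Q\|_F^2\geq(1-\delta)bs$.
\end{proof}

\noindent{\bf Parameters.} Fix $0<\eps\leq1/2$ and an integer $k\geq2$. Set
\[
\delta=\eps/20,\quad \eta=\delta^2/64,\quad c=2\lceil1/\delta\rceil,\quad k'=\lceil4k/\eta\rceil,\quad L=ck'+3.
\]
Let $h=\dim\UU\leq(N+1)^L$. We may assume $h\geq1$, since otherwise $\varphi$ is unsatisfiable. By Gaussian elimination, identify $\UU$ with $\R^h$, using the values of $u$ on $h$ suitable monomials as coordinates. Evaluation at a satisfying assignment is then a $0/1$ vector.

Given $r\geq2$, let $r_0=kr$, and choose $D\in[r/4,r/2]$ equal to $1$ or a prime. Given $d$, let $b$ be the largest multiple of $c$ not exceeding $(1-4\delta)d$. There is $d_0=d_0(\eps)\geq12/\eps$ such that $d\geq d_0$ implies $b\geq\max\{b_0,(1-5\delta)d\}$. Take $b'$ and $T=[T_1~\cdots~T_b]$ from Lemma \ref{lem:mix}.

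\medskip\noindent{\bf The expanding part.} A matrix $F(u)$ that depends linearly on $u\in\UU$, with columns indexed by $[a]\times[D]$, defines $a$ linear maps on $\UU\otimes\R^D$. Namely, $F_i(u\otimes e_\alpha)$ is column $(i,\alpha)$ of $F(u)$. For two such matrices,
\begin{equation}\label{eq:product}
\sum_{i=1}^aF_i(uu^T\otimes I_D)(F'_i)^T=F(u)F'(u)^T.
\end{equation}
Divide $[b]\times[D]$ into $t=bD/c$ \emph{blocks}, each made of $c$ consecutive values of $i$ and one value of $\alpha$. For $\tau\in[t]$ and $j\in[c]$, choose $p_{\tau j}\in\PP_1$ with independent uniform coefficients in $[M]$, where $M$ is fixed below. We define three matrices with $bD$ columns. Their columns lie in the first, second and third summand, respectively, of
\[
\R^{bD}\ \oplus\ (\UU\otimes\R^{b'D})\ \oplus\ (\PP_{L-1}^*\otimes\R^t).
\]
\begin{itemize}
\item $A_0(u)=u(1)E$, where $E$ is the inclusion of the first summand.
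\item $A_1(u)=R(u)T$, where $R(u)=u\otimes I_{b'D}$. The maps it defines are the $I_h\otimes T_i$.
\item $A_2(u)$ has $(p_{\tau j}\cdot u)\otimes e_\tau$ as the $j$th column of block $\tau$.
\end{itemize}
Let $A(u)=A_0(u)+A_1(u)+A_2(u)$.

\medskip\noindent{\bf The cancelling part.} At a satisfying assignment, $A_0$ is known and $A_1+A_2$ has small rank. We add a few columns that cancel everything unknown.

Let $J$ be the skew-symmetric matrix with $Je_{(2i-1,\alpha)}=e_{(2i,\alpha)}$ and $Je_{(2i,\alpha)}=-e_{(2i-1,\alpha)}$. It preserves each block, because $c$ is even. Let $Z(u)$ have the $t$ columns $(1\cdot u)\otimes e_\tau$, in the third summand. Let $K(u)$ be the $t\times bD$ matrix whose row $\tau$ has entries $u(p_{\tau1}),\dots,u(p_{\tau c})$ on block $\tau$ and zeros elsewhere. Omitting the argument $u$, put
\begin{align*}
\Phi&=[\,R,~Z\,], & \Psi&=[\,(A-\tfrac12A_1)J^TT^T,~EJ^TK^T\,],\\
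F&=[\,A,~\Phi,~\Psi,~0\,], & F'&=[\,AJ^T,~-\Psi,~\Phi,~0\,].
\end{align*}
All of these are linear in $u$. Each of $\Phi,\Psi$ has $(b'+b/c)D\leq2\delta bD$ columns. The zero columns can therefore be chosen so that $F$ and $F'$ have exactly $dD$ columns.

\begin{lem}\label{lem:cancel}
If $u$ is evaluation at a satisfying assignment, then $F(u)F'(u)^T=EJE^T$.
\end{lem}
\begin{proof}
Here $u(1)=1$ and $p\cdot u=u(p)(1\cdot u)$, so $A_0=E$ and $A_2=ZK$. The matrix $KJK^T$ is diagonal, as $J$ preserves blocks, and it is skew-symmetric. So it vanishes, and $A_2JA_2^T=0$. Moreover,
\[
\Phi\Psi^T=A_1J(A-\tfrac12A_1)^T+A_2JE^T,\qquad -\Psi\Phi^T=(A-\tfrac12A_1)JA_1^T+EJA_2^T.
\]
The sum of these consists of all the terms $A_iJA_j^T$ except $A_0JA_0^T$ and $A_2JA_2^T$. Hence $FF'^T=AJA^T-(\Phi\Psi^T-\Psi\Phi^T)=EJE^T$.
\end{proof}

\noindent{\bf The operator.} Given $n\geq2hD$, define maps on $\R^n=(\UU\otimes\R^D)\oplus(\UU\otimes\R^D)\oplus\R^{n-2hD}$, and a matrix on their common target, by
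\[
\tilde G_i=F_i\oplus F_i'\oplus(I_{n-2hD}\otimes e_i)\quad(e_i\in\R^d),\qquad
\tilde Y=\begin{pmatrix}0&EJE^T&0\\EJ^TE^T&0&0\\0&0&0\end{pmatrix}.
\]
Let $C$ have independent uniform entries in $[M]$ and
\begin{equation}\label{eq:m}
m=kdr+\lceil3n/(\eps d)\rceil
\end{equation}
rows. With $\Delta$ a common denominator of the entries of the $\tilde G_i$, the instance is
\[
G_i=\Delta C\tilde G_i,\qquad Y=\Delta^2C\tilde YC^T.
\]

\subsection{Existence of Hard Rank Expanders}

\begin{thm}\label{thm:main}
{\bf Hard Rank Expanders.} Fix $0<\eps\leq1/2$ and an integer $k\geq2$. There are constants $d_0=d_0(\eps)$ and $\kappa=\kappa(\eps,k)$ for which the following holds. Let $\varphi$ be a 3-CNF formula with at most $N$ variables and at most $N$ clauses, $N\geq2$, and let
\[
d\geq d_0,\qquad r\geq2,\qquad n\geq2kdr,\qquad \min\{dr,\,n/r\}\geq N^\kappa.
\]
The above construction produces integer matrices $G_1,\dots,G_d,Y$ in time polynomial in $n$. If $\varphi$ has exactly one satisfying assignment, then
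\begin{enumerate}
\item $Y=\A(X)$ for a $0/1$ matrix $X\in\PS^n$ of rank at most $r$, from which the assignment can be read in polynomial time;
\item with probability at least $2/3$, $\A$ is an $(\eps,d,kr,n)$-rank expander.
\end{enumerate}
\end{thm}

For $d=\lceil\sqrt{n/r}\rceil$, (\ref{eq:m}) gives $m^2=O(nr)$. This is the order of the number of degrees of freedom of $X$. So, up to constants, the hard operators can have the same $d$, $m$ and $r_0$ as the Gaussian expanders of \cite{KOH}. Their entries have polynomially many bits, and we make no claim about their conditioning.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $bD\geq dr/8$ and $h\leq(N+1)^L$. Choose $\kappa$ so large that the hypotheses imply
\begin{equation}\label{eq:size}
n\geq2hD,\qquad bD\geq\frac{k'hc}{\eta\delta}.
\end{equation}
All dimensions in the construction are then polynomial in $n$, and $m\leq n/2+n/4+1<n$.

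Let $u_*$ be evaluation at the satisfying assignment, and put
\[
X=\begin{pmatrix}0&W&0\\W&0&0\\0&0&0\end{pmatrix},\qquad W=u_*u_*^T\otimes I_D.
\]
Then $\rank X=2D\leq r$. By (\ref{eq:product}) and Lemma \ref{lem:cancel}, $\sum_i\tilde G_iX\tilde G_i^T=\tilde Y$, so $\A(X)=Y$. The diagonal of $W$ gives $u_*$, and hence the values $u_*(x_j)$. This proves the first assertion. The second takes three steps.

\medskip\noindent{\bf Step 1: product subspaces.} Let $\UU_0=\{u\in\UU:u(1)=0\}$. Call block $\tau$ \emph{bad} for a subspace $S_0\subseteq\UU_0$ if
\begin{equation}\label{eq:bad}
\sum_{j=1}^cp_{\tau j}\cdot u_{\tau j}=0
\end{equation}
for some $u_{\tau1},\dots,u_{\tau c}\in S_0$, not all zero. We claim that, except with probability $2^{\mathrm{poly}(n)}/M$, every $S_0$ of dimension at most $k'$ has at most $k'h$ bad blocks.

Fix a set of $\omega=k'h+1$ blocks. Let $y$ consist of $k'$ vectors of $\UU_0$ spanning $S_0$, together with the $\omega ck'$ coefficients that express the $u_{\tau j}$ in terms of them. Then $y$ has at most $k'h+\omega ck'<\omega(ck'+1)$ coordinates. Regard the equations (\ref{eq:bad}) for these blocks as a linear system in the coefficients of the $p_{\tau j}$. Its matrix is quadratic in $y$, and different blocks involve different unknowns. If each block has some $u_{\tau j}\neq0$, then by Lemma \ref{lem:moment} the system has rank at least $\omega(ck'+1)$. Lemma \ref{lem:generic} and a union bound over at most $2^t$ sets of blocks prove the claim. Assume from now on that its conclusion holds.

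Let $S\subseteq\UU$ have dimension at most $k'$. A relation on $S\otimes\R^D$ for the $b$ maps defined by $A$ is an array $(u_{\tau j})\in S^{bD}$. Its $A_0$ component forces all $u_{\tau j}\in S\cap\UU_0$. Its $A_2$ component then forces $u_{\tau j}=0$ outside the bad blocks of $S\cap\UU_0$. Hence
\begin{equation}\label{eq:loss}
\text{the loss of these maps on }S\otimes\R^D\text{ is at most }k'hc\dim S.
\end{equation}

\noindent{\bf Step 2: arbitrary subspaces.} Let $V\subseteq\UU\otimes\R^D$ have dimension at most $r_0\leq4kD$. Choose $S\subseteq\UU$ to maximize
\[
\dim(V\cap(S\otimes\R^D))-\eta D\dim S.
\]
Let $V_1=V\cap(S\otimes\R^D)$, and let $V_2\cong V/V_1$ be the image of $V$ in $(\UU/S)\otimes\R^D$. Comparing $S$ with $0$ gives $\dim S\leq\dim V_1/(\eta D)\leq k'$. Comparing $S$ with the subspaces containing it shows that $V_2$ is $\eta D$-spread.

Consider the space of relations on $V$ for the $b$ maps defined by $A$. Because of the $A_1$ component, its image in $V_2^b$ consists of relations for $(I\otimes T_i)$. By Lemma \ref{lem:mix}, this image has dimension at most $\delta b\dim V_2$. By (\ref{eq:loss}) and (\ref{eq:size}), its intersection with $V_1^b$ has dimension at most
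\[
k'hc\dim S\leq\frac{k'hc}{\eta D}\dim V_1\leq\delta b\dim V_1.
\]
The loss on $V$ is thus at most $\delta b\dim V$. These $b$ maps occur among the $F_i$ and, up to sign and order, among the $F'_i$. So both families expand $V$ by a factor of at least $(1-\delta)b\geq(1-6\delta)d\geq(1-\eps/2)d$.

This bound passes to direct sums. Indeed, for $V\subseteq H_1\oplus H_2$, the space $\Gamma(V)$ contains the expansion of $V\cap H_1$, and it projects onto the expansion of the image of $V$ in $H_2$. The maps $I\otimes e_i$ have no loss. Consequently,
\begin{equation}\label{eq:tilde}
\dim\sum_i\tilde G_iV\geq(1-\eps/2)d\dim V\qquad(V\subseteq\R^n,~\dim V\leq r_0).
\end{equation}

\noindent{\bf Step 3: compression.} Fix $1\leq s\leq r_0$ and let $l=\lceil\eps ds/2\rceil$. Suppose $\ker C$ meets $\sum_i\tilde G_iV$ in dimension at least $l$, for some $V$ of dimension $s$. Then there are $U\in\R^{n\times s}$ and $\Xi\in\R^{ds\times l}$ such that $[\tilde G_1U~\cdots~\tilde G_dU]\,\Xi$ has rank $l$ and is annihilated by $C$. This is a linear system in $C$, quadratic in $(U,\Xi)$, and of rank $ml$. By (\ref{eq:m}), $ml>dsl+ns$, so Lemma \ref{lem:generic} bounds its probability by $2^{\mathrm{poly}(n)}/M$. If this happens for no $s$, then $C$ lowers the dimension in (\ref{eq:tilde}) by less than $\eps d\dim V/2$, and $\A$ is an $(\eps,d,r_0,n)$-rank expander.

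A suitable $M=2^{\mathrm{poly}(n)}$ makes the total failure probability at most $1/3$, and keeps the running time polynomial.
\end{proof}

\section{Complexity of Recovery}
A \emph{recovery algorithm} receives integer matrices $G_1,\dots,G_d$, a rank bound $r$ and $Y=\A(X)$. It is promised that $\A$ is an $(\eps,d,kr,n)$-rank expander and that $X\in\PS^n$ is an integer matrix of rank at most $r$. It must return $X$ with probability at least $2/3$. By Lemma \ref{lem:unique}, $X$ is unique when $\eps\leq1/2$ and $k\geq2$.

\begin{thm}\label{thm:hard}
{\bf Hardness of Hermitian Recovery.} Fix $0<\eps\leq1/2$, an integer $k\geq2$ and $0<\gamma<1$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no polynomial time recovery algorithm for any one of the following regimes, with $m$ given by (\ref{eq:m}):
\begin{enumerate}
\item $r=2$ and $d=\lceil\sqrt n\rceil$, so that $m^2=O(n)$;
\item $r=\lceil n^{1-\gamma}\rceil$ and $d=\lceil\sqrt{n/r}\rceil$, so that $m^2=O(nr)$;
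\item $r=\lceil n^{1-\gamma}\rceil$ and $d$ any constant with $d\geq d_0(\eps)$.
\end{enumerate}
If 3-SAT on $\nu$ variables has no randomized algorithm with running time $2^{O(\sqrt\nu)}$, the last two statements also hold with $r=\lceil n/(\log n)^a\rceil$, for a constant $a=a(\eps,k)$.
\end{thm}
\begin{proof}
Valiant and Vazirani \cite{VV} give a randomized polynomial time map from a 3-CNF formula to a list of 3-CNF formulas. If the input is unsatisfiable, so is every member of the list. If it is satisfiable, then with probability at least $1/2$ some member has exactly one satisfying assignment. Let $N$ bound the sizes of the members.

In each regime, the hypotheses of Theorem \ref{thm:main} hold when $n$ is a sufficiently large fixed power of $N$. Apply the construction to each member, run the recovery algorithm with a time limit, and accept if the assignment read from its output satisfies that member. We never accept an unsatisfiable input, and we accept a satisfiable one with probability at least $2/9$. Hence $\mathrm{NP}=\mathrm{RP}$.

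For the last assertion take $n=2^{\lceil\sqrt\nu\rceil}$. Then $n/r=\Theta(\nu^{a/2})$ and $N=\nu^{O(1)}$, so the hypotheses hold for a large constant $a$ and all large $\nu$. The total time is $2^{O(\sqrt\nu)}$.
\end{proof}

In the first regime the hidden matrix has one positive and one negative eigenvalue. Thus a single negative eigenvalue separates the PSD guarantee of \cite{KOH} from NP-hardness. The next theorem shows that the first and third regimes cannot be combined.

\begin{thm}\label{thm:easy}
{\bf Bounded Degree and Rank.} For fixed $d$ and $r$, and any $\eps\leq1/2$ and $k\geq2$, there is a deterministic polynomial time recovery algorithm.
\end{thm}
\begin{proof}
If $Y=0$ return $0$. Otherwise $X=U\Sigma U^T$, where $U\in\R^{n\times s}$ has full column rank, $s\leq r$, and $\Sigma$ is a diagonal sign matrix. Some set $I$ of $ds$ rows of $\B(U)$ spans its row space. Let $H$ be the $ds\times ds$ submatrix on these rows. We try the polynomially many choices of $s$, $\Sigma$ and $I$. For the right choice, the columns of $Y$ indexed by $I$ satisfy
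\[
Y_I=\B(U)(I_d\otimes\Sigma)H^T.
\]
For given $H$ this is a linear system in $U$, and at the true $H$ it has full column rank. Indeed, a solution $U'$ of the homogeneous system has $\A(U'\Sigma U^T)=\B(U')(I_d\otimes\Sigma)\B(U)^T=0$, so $U'=0$ by Lemma \ref{lem:unique}.

Cramer's rule for the normal equations therefore expresses $U$ as a rational function $U(H)$ of degree $O(ns)$ in $(ds)^2$ variables, whose denominator is nonzero at the true $H$. Its numerator and denominator can be computed by interpolation. It remains to solve $\A(U(H)\Sigma U(H)^T)=Y$ with the denominator nonzero. For polynomial systems in a fixed number of real variables, a real algebraic solution can be found, or shown not to exist, in polynomial time \cite{BPR}. By Lemma \ref{lem:unique}, any solution has $U(H)\Sigma U(H)^T=X$.
\end{proof}

\section{Extension to Robust Expanders}
In a left $d$-regular graph, a set $S$ has at least $(1-\eps)d|S|$ neighbors if and only if every set $T$ receives at most $|T|+\eps d|S|$ edges from $S$. Rank expansion is the matrix version of the first condition. In this section we show that the matrix version of the second does suffice for recovery.

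\subsection{Expansion}
\begin{define}\label{def:robust}
The operator (\ref{eq:op}) is a robust $(\eps,d,r_0,n)$-expander if, for all orthogonal projections $P\in\PS^n$ and $\Pi\in\PS^m$ with $\rank P\leq r_0$,
\[
\tr\A(P)\geq(1-\eps)\rank P,\qquad \tr(\Pi\A(P))\leq\frac{\rank\Pi}{d}+\eps\rank P.
\]
\end{define}
Taking $\Pi$ to be the projection onto the column space of $\A(P)$ gives $\rank\A(P)\geq(1-2\eps)d\rank P$. So robust expansion implies expansion of rank.

\begin{thm}\label{thm:gauss}
{\bf Existence of Robust Expanders.} For $0<\eps<1$ there is a constant $C_0$ such that the following holds. If $m\geq C_0dr_0$, $dm\geq C_0n$, and the $G_i$ have i.i.d.\ $\mathcal{N}(0,1/(dm))$ entries, then $\A$ is a robust $(\eps,d,r_0,n)$-expander with probability at least $1-e^{-n}$.
\end{thm}
\begin{proof}
We follow the covering and concentration scheme of \cite{KOH}, with a different function. Let $\delta=\eps/10$ and take $C_0$ large. Stack the $G_i$ into a $dm\times n$ matrix $G$. By Lemma \ref{lem:gauss}, its singular values lie in $[1-\delta,1+\delta]$ except with probability $2e^{-\delta^2dm/8}$. This gives the first condition, since $\tr\A(P)=\|GP\|_F^2$.

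Fix $1\leq s\leq r_0$. Let $f(B)$ be the Frobenius distance from $B\in\R^{m\times ds}$ to the set of matrices of spectral norm at most $d^{-1/2}$. It is $1$-Lipschitz, and $f(B)\leq\sqrt{ds}\,(\|B\|-d^{-1/2})_+$. If $U\in\R^{n\times s}$ has orthonormal columns, then $\B(U)$ has i.i.d.\ $\mathcal{N}(0,1/(dm))$ entries. Lemma \ref{lem:gauss} gives
\[
\E f(\B(U))\leq\sqrt{ds}\,\frac{\sqrt{ds}+\sqrt{\pi/2}}{\sqrt{dm}}\leq\delta\sqrt s,\qquad
\mathbb{P}\big(f(\B(U))>2\delta\sqrt s\big)\leq e^{-\delta^2sdm/2}.
\]
These matrices $U$ lie on a sphere of radius $\sqrt s$, so they have a $\delta\sqrt s$-net of size at most $(3/\delta)^{ns}$ in the Frobenius norm. Also $\|\B(U)-\B(U')\|_F=\|G(U-U')\|_F\leq2\|U-U'\|_F$. By a union bound over the nets and over $s$, with probability at least $1-e^{-n}$ the bounds on $G$ hold and $f(\B(U))\leq4\delta\sqrt s$ for all $s$ and $U$.

On this event, with $l=\min\{\rank\Pi,ds\}$,
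\[
\tr(\Pi\A(UU^T))=\|\Pi\B(U)\|_F^2\leq\big(\sqrt{l/d}+4\delta\sqrt s\big)^2\leq\frac ld+(8\delta+16\delta^2)s\leq\frac{\rank\Pi}d+\eps s.\qedhere
\]
\end{proof}

\subsection{Recovery}
\begin{thm}\label{thm:nnm}
{\bf Strong Hermitian Recovery.} Let $\A$ be a robust $(\eps,d,2r,n)$-expander with $\eps\leq1/150$. Let $X\in\PS^n$ and $\|Y-\A(X)\|_\star\leq\zeta$. If $\hat X$ minimizes the nuclear norm among Hermitian matrices with $\|Y-\A(\hat X)\|_\star\leq\zeta$, then
\[
\|\hat X-X\|_\star\leq4\sum_{j>r}\sigma_j(X)+8\zeta.
\]
In particular, NNM recovers every $X\in\PS^n$ of rank at most $r$ from $\A(X)$.
\end{thm}

The proof rests on the following lemma, a matrix version of the collision count of Berinde et al.\ \cite{BGIKS}. Harrow, Montanaro and Short \cite{HMS}, extending work of Winter on pure states, used column space projections in a similar way. They showed that a random channel nearly preserves the trace distance of a fixed pair of states, one of which has low rank. The lemma applies to all matrices at once.

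\begin{lem}\label{lem:nsp}
If $\A$ is a robust $(\eps,d,2r,n)$-expander, then $\|\A(W)\|_\star\geq\|W\|_{(r)}-37\eps\|W\|_\star$ for all $W\in\PS^n$.
\end{lem}
\begin{proof}
Let $P,P'$ be orthogonal projections with $PP'=0$ and $\rank(P+P')\leq2r$, and let $\Pi$ project onto the column space of $\A(P)$. Since $\rank\Pi\leq d\rank P$, Definition \ref{def:robust} gives
\begin{equation}\label{eq:collide}
\tr(\Pi\A(P'))=\tr(\Pi\A(P+P'))-\tr\A(P)\leq2\eps\rank(P+P').
\end{equation}

Write $W=\sum_j\xi_j\sigma_ju_ju_j^T$, with $\xi_j=\pm1$, $\sigma_j=\sigma_j(W)$ and orthonormal $u_j$. Divide $[r]$ into the dyadic intervals $[2^t,2^{t+1})\cap[r]$, and split each interval according to the sign $\xi_j$. List the resulting groups as $B_1,\dots,B_l$, in increasing order of $t$. Let $\Pi_0=0$, and let $\Pi_a$ project onto $\Gamma(\mathrm{span}\{u_j:j\in B_1\cup\dots\cup B_a\})$. With $\xi(B_a)$ the common sign of $B_a$, put
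\[
Q=\sum_{a=1}^l\xi(B_a)(\Pi_a-\Pi_{a-1}),\qquad\text{so that }\|Q\|\leq1.
\]
Let $Y_j=\A(u_ju_j^T)$. Define $c_j=\tr(\Pi_{a-1}Y_j)$ for $j\in B_a$, and $c_j=\tr(\Pi_lY_j)$ for $j>r$. For $j\in B_a$ we have $\Pi_aY_j=Y_j$, and so $\xi_j\tr(QY_j)\geq\tr Y_j-2c_j\geq1-\eps-2c_j$. For $j>r$ we have $|\tr(QY_j)|\leq c_j$. Therefore
\begin{equation}\label{eq:dual}
\|\A(W)\|_\star\geq\tr(Q\A(W))\geq(1-\eps)\|W\|_{(r)}-2\sum_{j\leq r}\sigma_jc_j-\sum_{j>r}\sigma_jc_j.
\end{equation}
By (\ref{eq:collide}), the $c_j$ sum to at most $4\eps2^t$ on each of the two groups in the $t$th dyadic interval. They sum to at most $4\eps r$ on each interval $(ir,(i+1)r]$ with $i\geq1$. Since the $\sigma_j$ decrease,
\[
\sum_{j\leq r}\sigma_jc_j\leq8\eps\sum_{2^t\leq r}2^t\sigma_{2^t}\leq16\eps\|W\|_\star,\qquad
\sum_{j>r}\sigma_jc_j\leq4\eps\sum_{1\leq i\leq n/r}r\sigma_{ir}\leq4\eps\|W\|_\star.
\]
Substituting in (\ref{eq:dual}) proves the lemma.
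\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nnm}]
Let $W=\hat X-X$. As in \cite{OMFH}, we apply Mirsky's inequality $\|X+W\|_\star\geq\sum_j|\sigma_j(X)-\sigma_j(W)|$. Together with the optimality of $\hat X$, it gives
\[
\|X\|_\star\geq\|X\|_{(r)}-\|W\|_{(r)}+\sum_{j>r}\sigma_j(W)-\sum_{j>r}\sigma_j(X).
\]
This rearranges to $\|W\|_\star\leq2\|W\|_{(r)}+2\sum_{j>r}\sigma_j(X)$. By Lemma \ref{lem:nsp}, $\|W\|_{(r)}\leq2\zeta+37\eps\|W\|_\star$. The theorem follows because $74\eps<1/2$.
\end{proof}

For $r\leq n/2$, take $\eps=1/150$, $d=\lceil\sqrt{n/r}\rceil$ and $m=\lceil2C_0dr\rceil$ in Theorems \ref{thm:gauss} and \ref{thm:nnm}. With probability at least $1-e^{-n}$, a single draw of the Gaussian operator of \cite{KOH}, with $m^2=O(nr)$ measurements, then allows stable recovery of all Hermitian matrices of rank $r$. By Theorem \ref{thm:hard}, no efficient guarantee of this kind follows from rank expansion alone, unless $\mathrm{NP}=\mathrm{RP}$.

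\end{document}
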